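\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{A short proof of the classification of $\sigma$-validity\\ in iterated announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\sigma$ be a binary sequence. An epistemic formula is $\sigma$-valid if, under repeated believed public announcements of the formula, its truth value follows $\sigma$ whenever it starts at the first digit of $\sigma$. In 2026, Yamada refuted a conjecture of \AA gotnes, van Ditmarsch, and Wang by classifying the sequences that admit a non-trivially $\sigma$-valid formula in K45, single-agent KD45, KD45 with at least two agents, and S5. We give a shorter proof of the whole classification. The main step is that, in each of these classes, every non-valid formula has a finite countermodel on which only the first announcement of the formula can have an effect. This follows from a minimal counterexample argument, and it excludes all the sequences $0^k1$ $(k\geq2)$ and $01^k0$ $(k\geq1)$ at once. The formulas separating the infinite families of equivalence classes all come from one countdown construction.
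\end{abstract}

\section{Introduction}
Announcing a statement about beliefs may change whether the statement is true. In public announcement logic \citep{plaza}, an announcement of $\varphi$ removes the states that falsify $\varphi$. In \emph{believed public announcement logic} \citep{gg}, it removes only the arrows into those states. Since no state is lost, one can announce $\varphi$ again and again, truthfully or not, and record its truth values at a fixed state as a sequence of $0$s and $1$s.

\citet{adw} called $\varphi$ \emph{$\sigma$-valid} if this record begins with $\sigma$ whenever its first digit is that of $\sigma$. The cases $\sigma=11$ and $\sigma=10$ are the \emph{successful} and the \emph{self-refuting} formulas \citep[see][]{hi}, and the cases $01$ and $00$ are the \emph{true lies} and the \emph{impossible lies}. They conjectured a classification of the sequences $\sigma$. \citet{ya} refuted the conjecture and found the correct classification for K45, KD45, and S5. Later papers study eventual versions of the four notions, announcement operators, and stabilization \citep{yb,yc,yd}. To our knowledge, the original proof of the classification is the only one so far.

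That proof has two long parts. The first excludes the sequences $0^k1$ $(k\geq2)$ and $01^k0$ $(k\geq1)$ in four lemmas, divided by sequence and by class of models. For multi-agent KD45, it uses an unravelling, a translation into the single-agent language, and an analysis of the rank and the time at which states first falsify the formula. The second part constructs three families of separating formulas, each with its own models and verification.

In this paper, we reprove the theorem (Theorem~\ref{thm:main}) and shorten both parts. The first becomes a statement in which $\sigma$ does not occur: in K45, KD45, and S5, every non-valid formula has a countermodel on which a second announcement changes nothing (Lemma~\ref{lem:onestep}). For K45 and S5, any countermodel with the fewest states has this property. For KD45, the same argument works once the minimum is taken among models satisfying a simple condition on cycles. For the second part, we use one countdown lemma and one family of models. The collapse lemmas were already short, and we keep Yamada's arguments for them. We assume no result of \citet{ya}, and we identify the ideas taken from that paper where they are used.

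Section~\ref{sec:basic} fixes notation. Section~\ref{sec:class} states the theorem and derives it from the collapse, nonexistence, and existence lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} compares the argument with earlier work.

\section{Basic definitions}\label{sec:basic}
Fix a non-empty set $G$ of agents and a countably infinite set $\mathbf{Prop}$ of proposition letters.

\begin{definition}
The set $\mathcal L$ of \emph{formulas} is given by
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\qquad(p\in\mathbf{Prop},\ i\in G).
\]
The other connectives and $\Diamond_i$ are the usual abbreviations, and $\md(\varphi)$ is the modal depth of $\varphi$. Formulas have their usual truth conditions in Kripke \emph{models} $M=(W,\{R_i\}_{i\in G},V)$ with $W\neq\varnothing$. We write $R_i(w)$ for the set of $i$-successors of $w$. A \emph{countermodel} of $\varphi$ is a model in which $\varphi$ is false at some state.
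\end{definition}

A model is K45 if its relations are transitive and Euclidean. Equivalently,
\begin{equation}\label{eq:k45}
v\in R_i(w)\ \Longrightarrow\ R_i(v)=R_i(w).
\end{equation}
A K45 model is KD45 if its relations are serial, and S5 if they are reflexive. Thus $\mathrm{S5}\subseteq\mathrm{KD45}\subseteq\mathrm{K45}$. Throughout, $\C$ denotes one of these three classes.

For $\varnothing\neq X\subseteq W$, the \emph{submodel} $M\res X$ is obtained by restricting the relations and the valuation to $X$. The set $X$ is \emph{closed} if no arrow leaves it. A state is \emph{reachable} from $w$ if a finite, possibly empty, path of arrows of any agents leads to it from $w$. These states form a closed set, and the submodel on it is the \emph{generated submodel} $M_w$. Submodels preserve K45 and S5, and generated submodels also preserve KD45.

\begin{definition}
The \emph{believed public announcement} of $\varphi$ turns $M$ into
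\[
M|\varphi=(W,\{R_i\cap(W\times T)\}_{i\in G},V),\qquad\text{where }T=\{v\in W: M,v\models\varphi\}.
\]
When $\varphi$ is understood, put $M^0=M$ and $M^{t+1}=M^t|\varphi$, and let $T_t$ be the set of states satisfying $\varphi$ in $M^t$, that is, \emph{at time $t$}. The \emph{trace} of $\varphi$ at $M,w$ is the infinite binary sequence $c_0c_1c_2\cdots$ with $c_t=1$ iff $w\in T_t$.
\end{definition}

By \eqref{eq:k45}, announcements preserve K45. If $M^{t+1}=M^t$, then all traces in $M$ are constant from time $t$ on. The relations of $M^2$ are $R_i\cap(W\times(T_0\cap T_1))$, so
\begin{equation}\label{eq:stable}
T_0\subseteq T_1\ \Longrightarrow\ M^2=M^1.
\end{equation}

We need two textbook facts \citep[see][]{chellas,brv}, whose proofs we recall for completeness.

\begin{lemma}\label{lem:standard}\hfill
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $X$ is closed in $M$ and $w\in X$, then each formula has the same trace, and in particular the same truth value, at $M,w$ and at $M\res X,w$.
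\item A formula with a countermodel in $\C$ has a finite countermodel in $\C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Truth values agree on $X$ by induction on formulas. Hence $(M|\varphi)\res X=(M\res X)|\varphi$. Since $X$ is still closed in $M|\varphi$, we can iterate.

(b) Let $M\in\C$ be a countermodel of $\varphi$, and let $|w|$ be the set of subformulas of $\varphi$ true at $w$. Take these finitely many sets as states, with $p$ true at $x$ iff $p\in x$. Draw an $i$-arrow from $x$ to $y$ iff $x$ and $y$ contain the same formulas of the form $\Box_i\psi$, and $\psi\in y$ for each of them. This model satisfies \eqref{eq:k45}. If $wR_iv$, there is an $i$-arrow from $|w|$ to $|v|$, so seriality and reflexivity are inherited. By induction, a subformula of $\varphi$ is true at $x$ iff it belongs to $x$.
\end{proof}

\section{Classification of \texorpdfstring{$\sigma$}{sigma}-validity}\label{sec:class}
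From now on, $\rho,\sigma,\tau$ are finite or infinite binary sequences of length at least $2$. Every sequence counts as a prefix of itself. An exponent applies to one digit, so $101^\omega=10111\cdots$. We express the definitions of \citet{adw} and \citet{ya} in terms of traces.

\begin{definition}
Consider the traces of a formula $\varphi$ at all $M,w$ with $M\in\C$. In $\C$, the formula is
\begin{itemize}
\item \emph{$\sigma$-satisfiable} if $\sigma$ is a prefix of one of these traces;
\item \emph{$\sigma$-valid} if $\sigma$ is a prefix of each of these traces that has the same first digit as $\sigma$;
\item \emph{non-trivially $\sigma$-valid} if it is $\sigma$-satisfiable and $\sigma$-valid.
\end{itemize}
\end{definition}
Only the initial model is required to lie in $\C$.

\begin{definition}
Relative to $\C$, let $\Val(\sigma)$ be the set of $\sigma$-valid formulas, and let $S$ be the set of those $\sigma$ for which some formula is non-trivially $\sigma$-valid. For $\sigma,\tau\in S$, write $\sigma\sim\tau$ if $\Val(\sigma)=\Val(\tau)$, and let $[\sigma]$ be the equivalence class of $\sigma$ in $S$.
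\end{definition}
If $\sigma$ is a prefix of $\tau$, then $\Val(\tau)\subseteq\Val(\sigma)$, and $\tau\in S$ implies $\sigma\in S$.

\begin{theorem}[Classification theorem; \citealp{ya}]\label{thm:main}\hfill
\begin{enumerate}[label=\textup{(\arabic*)}]
\item In K45 with any number of agents:
\[
S=[0^\omega]\sqcup\bigsqcup_{k\geq1}[01^k]\sqcup[01^\omega]\sqcup[10^\omega]\sqcup[1^\omega].
\]
\item In KD45 with one agent:
\[
S=[0^\omega]\sqcup\bigsqcup_{k\geq1}[01^k]\sqcup[01^\omega]\sqcup[10]\sqcup[10^\omega]\sqcup[101^\omega]\sqcup[1^\omega].
\]
\item In KD45 with at least two agents, and in S5 with any number of agents:
\[
S=[0^\omega]\sqcup\bigsqcup_{k\geq2}[0^k]\sqcup\bigsqcup_{k\geq1}[01^k]\sqcup[01^\omega]\sqcup[10]\sqcup[10^\omega]\sqcup[101^\omega]\sqcup[1^\omega].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the three cases together.

\step{Well-definedness}
By Lemma~\ref{lem:witness}, $S$ contains $0^\omega$, $01^\omega$, $10^\omega$, and $1^\omega$, and in cases (2) and (3) also $101^\omega$. Every displayed representative is a prefix of one of these, so it lies in $S$.

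\step{Equality}
Let $\sigma\in S$, and let $\varphi$ be non-trivially $\sigma$-valid.

Suppose that $\sigma$ starts with $0$. Then $\varphi$ has a countermodel in $\C$. By Lemma~\ref{lem:onestep}, one of its traces over $\C$ is $0^\omega$ or $01^\omega$, and $\sigma$ must be a prefix of that trace. So $\sigma$ is $0^k$ $(k\geq2)$, $0^\omega$, $01^k$ $(k\geq1)$, or $01^\omega$. In cases (1) and (2), Lemma~\ref{lem:collapse0} gives $0^k\sim0^\omega$.

Suppose that $\sigma$ starts with $1$. Unless $\sigma=10$ in case (2) or (3), Lemma~\ref{lem:collapse1} provides a displayed infinite representative $\tau$ and a common prefix $\rho$ of $\sigma$ and $\tau$ with $\Val(\rho)=\Val(\tau)$. Then $\varphi$ is $\tau$-valid, so a trace witnessing its $\sigma$-satisfiability equals $\tau$. Thus $\sigma$ is a prefix of $\tau$, and $\Val(\tau)\subseteq\Val(\sigma)\subseteq\Val(\rho)$ gives $\sigma\sim\tau$.

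\step{Disjointness}
Assume that $\sigma\sim\tau$ for two different representatives in the same display.

Suppose first that $\sigma$ starts with $0$ and $\tau$ with $1$. Then $\bot$ is vacuously $\tau$-valid, hence $\sigma$-valid, so $\sigma$ consists of $0$s. In the same way, $\top$ shows that $\tau$ consists of $1$s. But $\Box_a\bot$, for $a\in G$, is $1^\omega$-valid because announcements add no arrows, and it is not $00$-valid by Lemma~\ref{lem:witness}. This contradicts $\sigma\sim\tau$.

So the first digits agree. A non-trivially $\sigma$-valid formula then has a trace with both $\sigma$ and $\tau$ as prefixes, and we may assume that $\sigma$ is a proper prefix of $\tau$. The displays leave three possibilities.
\begin{itemize}
\item $\sigma=01^k$ and $\tau$ starts with $01^{k+1}$. This contradicts Lemma~\ref{lem:alpha}.
\item $\sigma=0^k$ and $\tau$ starts with $0^{k+1}$, in case (3). This contradicts Lemma~\ref{lem:beta}.
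\item $\sigma=10$ and $\tau$ is one of $10^\omega$ and $101^\omega$, in case (2) or (3). The formula that Lemma~\ref{lem:witness} gives for the other one is $10$-valid and not $\tau$-valid, again a contradiction.\qedhere
\end{itemize}
\end{proof}

\section{Lemmas for the classification theorem}\label{sec:lemmas}

\subsection{Collapse lemmas}
The arguments of this subsection are those of \citet{ya}.

\begin{lemma}[Collapse after an initial $1$]\label{lem:collapse1}
In K45, KD45, and S5,
\[
\Val(11)=\Val(1^\omega),\qquad\Val(100)=\Val(10^\omega),\qquad\Val(101)=\Val(101^\omega).
\]
In K45, moreover, $\Val(10)=\Val(10^\omega)$.
\end{lemma}
\begin{proof}
Let $M\in\C$. If $\varphi$ is $11$-valid, then $T_0\subseteq T_1$, so traces are constant from time $1$ on by \eqref{eq:stable}. If $\varphi$ is $10$-valid, then $T_0\cap T_1=\varnothing$, so $M^2$ has no arrows and traces are constant from time $2$ on. This proves the first three equalities.

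If $\C$ is K45, then $M^2$ is itself a model in $\C$, and all traces in it are constant. A $10$-valid formula cannot have the trace $1^\omega$, so it is false throughout $M^2$.
\end{proof}

\begin{lemma}[Collapse after $00$]\label{lem:collapse0}
In K45 and in single-agent KD45, $\Val(00)=\Val(0^\omega)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be $00$-valid, let $M\in\C$, and suppose that $w\notin T_t$. We show that $w\notin T_{t+1}$. By Lemma~\ref{lem:standard}(a), we may work in the K45 model $N=(M^t)_w$. If $N\in\C$, apply $00$-validity. Otherwise $\C$ is single-agent KD45 and $N$ is not serial. By \eqref{eq:k45}, all states of $N$ have the same successors. So $N$ has no arrows, and the announcement does not change it.
\end{proof}

\subsection{Nonexistence lemmas}
We will take a smallest countermodel and discard the states where the formula is false. In KD45, we have to make sure that what remains is serial. The following condition does this.

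\begin{definition}
A model is \emph{tame} if, for all agents $i$ and states $v,u$,
\[
vR_iu\text{ and }v\text{ is reachable from }u\ \Longrightarrow\ vR_iv.
\]
\end{definition}
Submodels of tame models are tame, since a path in a submodel is a path in the whole model.

\begin{lemma}[Tame countermodels]\label{lem:tame}
A formula with a KD45 countermodel has a finite tame KD45 countermodel.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:standard}(b), let $M,w\models\lnot\varphi$ with $M$ finite and KD45. We stack copies of $W$ and assign the levels to the agents in rotation.

Choose $g\geq1$ agents that include all those occurring in $\varphi$, and name them $0,\ldots,g-1$. Put $L=g\cdot\md(\varphi)$. For a named agent $i$ and an integer $\ell\geq0$, let $\ell_i$ be the least integer $\geq\ell$ congruent to $i$ modulo $g$. The model $N$ has the states $W\times\{0,\ldots,L\}$, the valuation of the first coordinate, and the relations
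\[
R^N_i(v,\ell)=
\begin{cases}
R_i(v)\times\{\ell_i\}&\text{if $i$ is named and }\ell_i\leq L,\\
\{(v,\ell)\}&\text{otherwise.}
\end{cases}
\]
These sets are non-empty. They satisfy \eqref{eq:k45} because $M$ does and $(\ell_i)_i=\ell_i$. So $N$ is a finite KD45 model.

For every subformula $\psi$ of $\varphi$,
\[
N,(v,\ell)\models\psi\iff M,v\models\psi\qquad\text{whenever }\ell+g\cdot\md(\psi)\leq L.
\]
This follows by induction on $\psi$. For $\psi=\Box_i\eta$, the bound $\ell_i<\ell+g$ gives $\ell_i+g\cdot\md(\eta)\leq L$. Hence the first clause defines $R_i^N(v,\ell)$, and the induction hypothesis applies to its members. In particular, $N,(w,0)\models\lnot\varphi$.

Finally, let $xR^N_iy$ with $x$ reachable from $y$. If $x=y$, then $xR_i^Nx$. Otherwise this arrow begins a cycle that contains no loops. No arrow lowers the level, so the cycle stays in one level $\ell$. An arrow inside level $\ell$ that is not a loop belongs to the named agent congruent to $\ell$ modulo $g$. Hence all arrows of the cycle belong to the same agent, namely $i$, and transitivity gives $xR^N_ix$.
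\end{proof}

\begin{lemma}[One-step countermodels]\label{lem:onestep}
Let $\C$ be K45, KD45, or S5. If $\varphi$ has a countermodel in $\C$, then it has a finite countermodel $M\in\C$ with $M^2=M^1$. At a state of $M$ falsifying $\varphi$, the trace is therefore $0^\omega$ or $01^\omega$.
\end{lemma}
\begin{proof}
Call a model \emph{admissible} if it is finite, lies in $\C$, and, when $\C$ is KD45, is tame. By Lemmas~\ref{lem:standard}(b) and~\ref{lem:tame}, $\varphi$ has an admissible countermodel. Let $M$ be one with the fewest states. By \eqref{eq:stable}, it suffices to prove $T_0\subseteq T_1$, and we may assume that $T_0\neq\varnothing$.

We claim that $M\res T_0$ is admissible. Only seriality in the KD45 case needs an argument. Let $v\in T_0$ and $i\in G$, and choose $u\in R_i(v)$. If $u\in T_0$, then $u$ is the required successor. If $u\notin T_0$, then $M_u$ is an admissible countermodel by Lemma~\ref{lem:standard}(a), so $M_u=M$ by minimality. Thus $v$ is reachable from $u$, and tameness makes $v$ its own $i$-successor. This proves the claim.

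Since $M\res T_0$ has fewer states than $M$, it satisfies $\varphi$ everywhere. Now $T_0$ is closed in $M^1$, and $M^1\res T_0=M\res T_0$. Hence $T_0\subseteq T_1$ by Lemma~\ref{lem:standard}(a).
\end{proof}

\subsection{Existence lemmas}
Following \citet{ya}, we sort states into types and describe which types an agent considers possible. Fix $a\in G$, write $\Box,\Diamond$ for $\Box_a,\Diamond_a$, and let $n\geq2$. With distinct letters $p_1,\ldots,p_{n-1}$, put
\[
\chi_r=p_r\land\bigwedge_{1\leq s<r}\lnot p_s\quad(1\leq r<n),\qquad
\chi_n=\bigwedge_{1\leq s<n}\lnot p_s.
\]
Each state satisfies exactly one $\chi_r$, and we call $r$ its \emph{type}. Announcements do not change types. For $0\leq m\leq n$, a state has \emph{height} $m$ if it satisfies
\[
E_m=\bigwedge_{1\leq r\leq m}\Diamond\chi_r\ \land\bigwedge_{m<r\leq n}\lnot\Diamond\chi_r,
\]
that is, if the types of its $a$-successors are exactly $1,\ldots,m$. A state has at most one height, and $E_0$ is equivalent to $\Box\bot$. In a K45 model, the $a$-successors of a state of height $m$ also have height $m$, by \eqref{eq:k45}.

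Let $U_n$ be an S5 model on $\{1,\ldots,n\}$ in which state $r$ has type $r$, the relation $R_a$ is universal, and all other relations are the identity. Every state of $U_n$ has height $n$.

\begin{lemma}[Existence for the infinite sequences]\label{lem:witness}
Let $n=2$ and $\mu=\chi_1\land E_2$. In K45, KD45, and S5, the formulas $\bot$, $\top$, $\Box\bot$, and $\mu$ are non-trivially $\sigma$-valid for $\sigma=0^\omega$, $1^\omega$, $01^\omega$, and $10^\omega$, respectively. In KD45 and S5, the formula $\mu\lor\Box\bot$ is non-trivially $101^\omega$-valid.\footnote{This last formula is the one used by \citet{ya}.}
\end{lemma}
\begin{proof}
The claims about $\bot$ and $\top$ are clear. Let $w$ be a state of a K45 model. If $\Box\bot$ is false at $w$, it is false at every $a$-successor of $w$ by \eqref{eq:k45}. So $w$ has no $a$-successors from time $1$ on, and the trace is $01^\omega$.

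Suppose that $\mu$ holds at $w$, and announce either $\mu$ or $\mu\lor\Box\bot$ repeatedly. The first announcement keeps exactly the $a$-successors of type $1$. Then $w$ and its remaining $a$-successors have height $1$, where both formulas are false. So $w$ has height $0$ from time $2$ on, and the traces are $10^\omega$ and $101^\omega$, respectively. In a serial model, $\mu\lor\Box\bot$ holds only where $\mu$ does.

This proves the validity claims. All five traces occur at state $1$ of $U_2$.
\end{proof}

Call $\varphi$ a \emph{countdown formula} if every state falsifying $\varphi$ has a height, and this height is at most the type of the state.

\begin{lemma}[Countdown]\label{lem:countdown}
Let $\varphi$ be a countdown formula, and let $w$ have height $m$ in a K45 model $M$. If $m\geq1$ and $\varphi$ is false at all $a$-successors of $w$ of type $m$, then $w$ has height $m-1$ in $M|\varphi$. Otherwise it still has height $m$.
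\end{lemma}
\begin{proof}
All $a$-successors of $w$ have height $m$. So those of type less than $m$ satisfy $\varphi$, and only type $m$ can disappear.
\end{proof}

\begin{lemma}[Separating $01^k$ from $01^{k+1}$]\label{lem:alpha}
In K45, KD45, and S5, for each $k\geq1$, some $01^k$-valid formula is not $01^{k+1}$-valid.
\end{lemma}
\begin{proof}
Let $n=k+2$, and consider the countdown formula
\[
\alpha=\lnot\Bigl((\chi_n\land E_1)\lor\bigvee_{r=1}^n(\chi_r\land E_r)\Bigr).
\]
Suppose that $\alpha$ is false at a state $w$ of a K45 model, and let $w$ have type $r$ and height $m$. Since $\alpha$ is false wherever type and height are equal, Lemma~\ref{lem:countdown} shows that $w$ has height $\max(m-t,0)$ at time $t$.

If $r=m<n$ or $(r,m)=(n,1)$, then $\alpha$ is true for type $r$ at all heights below $m$, so the trace is $01^\omega$. Otherwise $r=m=n$. Then $\alpha$ is false at $w$ exactly at the times $0$ and $n-1=k+1$, so the trace is $01^k01^\omega$. Thus $\alpha$ is $01^k$-valid. The second trace occurs at state $n$ of $U_n$, so $\alpha$ is not $01^{k+1}$-valid.
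\end{proof}

In the next lemma, a formula $\gamma$ ensures that the countdown starts from the top. Its KD45 version uses an idea of \citet{ya}: a second agent's loss of all successors records that an announcement has taken place.

\begin{lemma}[Separating $0^k$ from $0^{k+1}$]\label{lem:beta}
In S5, and in KD45 with $|G|\geq2$, for each $k\geq2$, some $0^k$-valid formula is not $0^{k+1}$-valid.
\end{lemma}
\begin{proof}
Let $n=k$ and $\theta=\chi_n\land E_n$. For S5, put $\gamma=\top$. For KD45, choose an agent $b\neq a$ and put $\gamma=\Box_b\bot\lor(\theta\land\Box_b\theta)$. Consider the countdown formula $\beta=\lnot(A\lor B)$, where
\[
A=\bigvee_{r=1}^{n-1}\bigvee_{m=0}^{r}(\chi_r\land E_m),\qquad
B=\chi_n\land\gamma\land\bigvee_{m=1}^nE_m.
\]

\step{$\beta$ is $0^n$-valid}
Let $M\in\C$ and $M,w\models A\lor B$. By Lemma~\ref{lem:countdown}, each announcement leaves the height of $w$ unchanged or lowers it by one. So if $A$ holds at $w$, it holds there forever.

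Suppose that $B$ holds at $w$. We claim that $w$ has height $n$ at time $0$ and satisfies $\gamma$ at all times. In S5, the state $w$ has type $n$ and is its own $a$-successor, so its height must be $n$. In KD45, seriality gives $M,w\models\theta\land\Box_b\theta$, so again the height is $n$. By transitivity, every $b$-successor of $w$ also satisfies $\theta\land\Box_b\theta$, and hence $B$. So $w$ satisfies $\Box_b\bot$, and with it $\gamma$, from time $1$ on. This proves the claim.

At the times $0,\ldots,n-1$, the height of $w$ is therefore at least $1$, and $B$ holds at $w$.

\step{$\beta$ is not $0^{n+1}$-valid}
In $U_n$, all states have the same $a$-successors at each time, and so the same height. At time $0$, state $n$ satisfies $B$ for either choice of $\gamma$, so the height drops to $n-1$. Whenever the height is $m$ with $1\leq m<n$, state $m$ satisfies $A$, so the height drops again. At time $n$ the height is $0$, and state $n$ satisfies neither $A$ nor $B$. Its trace therefore starts with $0^n1$.
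\end{proof}

\section{Discussion}\label{sec:disc}
\paragraph*{Interpretation of the proof}
If $\sigma$ starts with $0$, then $\sigma$-validity constrains the formula in all of its countermodels. By Lemma~\ref{lem:onestep}, one of them stabilizes after a single announcement, so $\sigma$ cannot prescribe any later change of truth value. Other countermodels may take longer to stabilize. The countdown formulas use this to postpone a change for any given number of steps, which produces the infinite families of equivalence classes.

\paragraph*{Comparison with earlier arguments}
Theorem~\ref{thm:main} is due to \citet{ya}. What we contribute is Lemma~\ref{lem:onestep}, its proof through tame models, and the common countdown behind Lemmas~\ref{lem:alpha} and~\ref{lem:beta}.

Lemmas~\ref{lem:tame} and~\ref{lem:onestep} replace the four nonexistence lemmas of \citet{ya}, together with the unravelling and its two auxiliary lemmas. They owe two ideas to that paper. Its S5 argument already restricts a finite model to the surviving states, and our stacked model is a simpler substitute for its depth-bounded unravelling. The saving comes from minimizing the model before any announcement is made. We then never follow a second announcement, distinguish the forbidden sequences, or reduce the last level to the single-agent case. An earlier argument in the same spirit is the induction on finite-depth trees by which \citet[Proposition~9]{adw} rule out non-trivial true lies over arbitrary Kripke models. The last step of Lemma~\ref{lem:onestep} is the familiar agreement of state elimination and arrow elimination at states where the announcement is true \citep[Section~2]{adw}.

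\paragraph*{Future work}
The K45 and S5 cases of Lemma~\ref{lem:onestep} use only the finite model property and closure under submodels. In any class with these two properties, such as K, KT, K4, or S4, a member of $S$ that starts with $0$ is therefore a prefix of $0^\omega$ or $01^\omega$. Our existence lemmas rely on \eqref{eq:k45}, and we leave the full classification for those classes open.

\end{document}
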